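\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\eco}{e-conv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

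\title{Set-valued evenly convex functions:\\ the size of the c-biconjugation gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The c-biconjugation theorem for set-valued functions needs an evenly convex $K$-epigraph. This property can be lost in an infimal convolution, or just by adding the ordering cone $K$ to an evenly convex graph. We determine how large the gap between the $K$-epigraphs of the function and of its c-biconjugate can then be, for Euclidean spaces of total dimension $N$ and any closed pointed convex cone $K\neq\{0\}$. Let $f$ be $K$-evenly convex with $f+K$ proper, and let the graph of $g$ be a convex body whose caps of depth $\delta^2$ have diameter $O(\theta(\delta))$, where $\theta$ is a concave modulus. For $N\geq3$, the gap of the infimal convolution of $f$ and $g$ has $\sigma$-finite Hausdorff measure for the gauge $\delta^{N-1}/\theta(\delta)$, and this gauge is optimal for every $\theta$ and every $K$. For a function whose graph is bounded and evenly convex, the gap is empty if $N=2$, while its largest possible Hausdorff dimension is $1$ if $N=3$ and $N-1$ if $N\geq4$.
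\end{abstract}

\section{Introduction}
\label{intro}
A set is \emph{evenly convex} (e-convex) when it is an intersection of open half-spaces. The notion is due to Fenchel \cite{F1952}. Extended real-valued functions with an e-convex epigraph were studied in \cite{RVP2011}, and they received their own conjugation, called c-conjugation, in \cite{MLVP2011}. Working in the framework of Hamel \cite{H2009}, Fajardo \cite{Fa2022} carried this theory over to set-valued functions $f:X\to\mathcal P(Z)$, where $Z$ is ordered by a convex cone $K$. Her c-conjugate records the supremum of a linear functional on the $K$-epigraph of $f$, and also whether it is attained. Apart from improper cases, the c-biconjugate $f^{cc'}$ equals $f+K$ exactly when the $K$-epigraph is e-convex, that is, when $f$ is $K$-e-convex.

This hypothesis is fragile, because sums and projections of e-convex sets need not be e-convex (see \cite[Example 3.1]{GJR2003} and \cite{KMZ2007}). For this reason the Minkowski sum is replaced in \cite{Fa2022} by $A\boxplus B=\eco(A+B)$. For the same reason, the biconjugation formula may fail for an infimal convolution $f\ic g$ of $K$-e-convex functions, even at interior points of the domain. It may also fail for a function that is e-convex in the other sense considered in \cite{Fa2022}, namely that its graph is e-convex. The literature we know gives examples of the loss of even convexity, but no estimate of its extent. We ask how much of the formula survives, and we measure the \emph{gap}, the set of points that c-biconjugation adds to the $K$-epigraph.

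Let $X$ and $Z$ be Euclidean, let $N=\dim X+\dim Z$, and let $K\neq\{0\}$ be closed and pointed. Suppose that $f$ is $K$-e-convex with $f+K$ proper, and that $g$ has a bounded e-convex graph. The gap of $f\ic g$ is then a subset of surface measure zero of the boundary of the $K$-epigraph (Theorem \ref{th:null}). This first observation reduces to a theorem of Larman \cite{L1971} on the faces of convex bodies; see also \cite{CD2010}. Our main results say how far it can be improved.
\begin{itemize}
\item Let $N\geq3$ and let $\theta$ be a concave modulus. If the caps of depth $\delta^2$ of the closure of the graph of $g$ have diameter $O(\theta(\delta))$, the gap of $f\ic g$ has $\sigma$-finite Hausdorff measure for the gauge $\delta^{N-1}/\theta(\delta)$, with no further assumption on $f$ (Theorem \ref{th:gauge}). For every $\theta$ and every $K$ this measure can be positive (Theorem \ref{th:sharp}).
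\item After almost every rotation of the graph of $g$, the gap of $f\ic g$ has $\sigma$-finite $(N-2)$-dimensional measure (Theorem \ref{th:generic}).
\item The gap of $g$ itself is empty if $N=2$ and has $\sigma$-finite length if $N=3$ (Theorem \ref{th:low}). If $N\geq4$ it can have Hausdorff dimension $N-1$, whatever the cone, even when the graph is a compact convex set cut by one strict linear inequality (Theorem \ref{th:cone}).
\end{itemize}
The same arguments measure the difference between $\boxplus$ and the Minkowski sum (Corollary \ref{cor:boxplus}).

The closest geometric work concerns shadow boundaries. When an open half-line is added to a smooth strictly convex body, the points missing from the sum but present in its e-convex hull form the shadow boundary of the body in that direction. Steenaerts \cite{S1985} proved that almost all shadow boundaries have finite $(N-2)$-dimensional measure (see also \cite{J2012}), and Theorem \ref{th:generic} is a statement of that kind. Zamfirescu \cite{Z1988} found infinitely long shadow boundaries on typical bodies, and Indrei and Nurbekyan \cite{IN2016} proved H\"older regularity of shadows under smoothness and uniform convexity assumptions. For a general e-convex summand there is no fixed direction of illumination, since the relevant direction changes from point to point. We deal with this by adapting the economic cap coverings of Ewald, Larman and Rogers \cite{ELR1970} and B\'ar\'any and Larman \cite{BL1988}.

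Section \ref{sec2} fixes the notation and defines the gap. The upper bounds are proved in Section \ref{sec3}, and the examples showing that they are optimal are constructed in Section \ref{sec4}.

\section{Preliminaries}
\label{sec2}
Throughout, $X=\R^n$ and $Z=\R^m$ with $n,m\geq1$, and $N=n+m$. We regard $X$ and $Z$ as orthogonal subspaces of $\R^N=X\times Z$, write $u=(u_X,u_Z)$, and identify each space with its dual. The closed unit ball and the unit sphere are $\Ball$ and $\Sph$. The convex cone $K\subseteq Z$ is closed, pointed and different from $\{0\}$. Hence its negative polar cone $K^*\subseteq Z$ has interior points, and each of them is negative on $K\setminus\{0\}$. Standard facts on convex bodies can be found in \cite{Sch2014}.

The support function of a nonempty set $A\subseteq\R^N$ is $\sigma_A(u)=\sup_{a\in A}\ip au$. We say that $u$ is \emph{attained} on $A$ if this supremum is a maximum, and that $u$ is \emph{normal} to $A$ at $p\in\cl A$ if $\ip pu=\sigma_A(u)$. For a closed convex set $M$, a vector $u\in\Sph$ and $h\geq0$, the \emph{cap} of depth $h$ and the \emph{face} in the direction $u$ are
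\[
C_M(u,h)=\{y\in M:\ip yu\geq\sigma_M(u)-h\},\qquad F_M(u)=C_M(u,0).
\]
If $p\in F_M(u)$ and $p'\in F_M(u')$, then $\ip{p-p'}{u-u'}\geq0$, and so
\begin{equation}\label{mono}
|p-p'|^2+|u-u'|^2\leq|(p+u)-(p'+u')|^2 .
\end{equation}

The e-convex hull $\eco A$ is the intersection of the open half-spaces containing $A$. Thus $p\notin\eco A$ if and only if some $w$ satisfies $\ip{y-p}w<0$ for all $y\in A$. For a nonempty convex set $A$ this gives
\begin{equation}\label{hull}
\eco A=\{p\in\cl A:\text{ every unit normal to $A$ at $p$ is attained on }A\}.
\end{equation}

For $f:X\to\mathcal P(Z)$ we put $\dom f=\{x:f(x)\neq\emptyset\}$, $\gph f=\{(x,z):z\in f(x)\}$, $f_K(x)=f(x)+K$ and $\epi_Kf=\gph f_K=\gph f+K$. The function is \emph{proper} if $\dom f\neq\emptyset$ and it never takes the value $Z$. Following \cite{Fa2022}, it is \emph{e-convex} if $\gph f$ is e-convex, and \emph{$K$-e-convex} if $\epi_Kf$ is e-convex.

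We only need the following description of c-conjugation, taken from \cite[Section 4]{Fa2022}. Let $E=\epi_Kf\neq\emptyset$. The domain of the c-conjugate $f^c$ consists of the quadruples
\[
(x^*,y^*,z^*,\alpha)\in X\times X\times(K^*\setminus\{0\})\times\R
\]
such that $\sigma_E(x^*,z^*)<+\infty$ and $\ip x{y^*}<\alpha$ for all $x\in\dom f$. One has $z\in f^{cc'}(x)$ if and only if, for each of these quadruples,
\begin{equation}\label{bicon}
\ip x{y^*}<\alpha\quad\text{and}\quad\ip x{x^*}+\ip z{z^*}\leq\sigma_E(x^*,z^*),
\end{equation}
the last inequality being strict when $(x^*,z^*)$ is not attained on $E$.

\begin{proposition}[{\cite[Section 4]{Fa2022}}]\label{prop:bicon}
If $\dom f\neq\emptyset$ and $\dom f^c\neq\emptyset$, then $\epi_Kf^{cc'}=\eco(\epi_Kf)$.
\end{proposition}
\begin{proof}
The conditions \eqref{bicon} define an e-convex set that contains $E$ and is invariant under addition of $K$. Conversely, an open half-space containing $E$ has an outer normal $u$ with $u_Z\in K^*$. If $u_Z\neq0$, its inequality follows from \eqref{bicon} for the quadruple $(u_X,0,u_Z,1)$. If $u_Z=0$, it occurs as the first inequality in \eqref{bicon}, because $\dom f^c\neq\emptyset$.
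\end{proof}

\begin{remark}
The condition $\dom f^c\neq\emptyset$ is not stated in \cite{Fa2022}, but it cannot be omitted. If $f(0)=Z$ and $f(x)=\emptyset$ for $x\neq0$, then $f$ is $K$-e-convex and $f^{cc'}\equiv Z$.
\end{remark}

\begin{definition}
The \emph{gap} and the \emph{reduced gap} of $f:X\to\mathcal P(Z)$ are
\[
\Gap(f)=\{(x,z):z\in f^{cc'}(x)\setminus f_K(x)\},\qquad
\Gap_0(f)=\{(x,z):z\in f^{cc'}(x)\setminus\eco (f_K(x))\}.
\]
For $A,B\subseteq\R^N$ we write $G(A,B)=\eco(A+B)\setminus(A+B)$.
\end{definition}

The reduced gap is the part of the gap that remains when the values are taken in the image space $\mathcal R_K(Z)=\{A\subseteq Z:A=\eco(A+K)\}$ of \cite{Fa2022}. Our upper bounds are for $\Gap$ and our lower bounds are for $\Gap_0\subseteq\Gap$, so all of them hold under either convention.

The \emph{infimal convolution} of $f$ and $g$ is $(f\ic g)(x)=\bigcup_{y\in X}(f(x-y)+g(y))$, so that $\epi_K(f\ic g)=\epi_Kf+\gph g$. We study it under the assumption
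\begin{equation}\tag{A}\label{A}
\text{$f$ is $K$-e-convex, $f_K$ is proper, and $\gph g$ is nonempty, bounded and e-convex.}
\end{equation}
In this situation, take $x\in\dom f$ and $z\notin f_K(x)$. There is $u$ with $\ip{y-(x,z)}u<0$ for all $y\in\epi_Kf$. Necessarily $u_Z\in K^*\setminus\{0\}$, and $u$ is bounded above on $\epi_K(f\ic g)$. Hence Proposition \ref{prop:bicon} applies, and
\begin{equation}\label{reduce}
\Gap(f\ic g)=G(\epi_Kf,\gph g),\qquad \Gap(g)=G(K,\gph g).
\end{equation}
The second equality is the case $\gph f=\{0\}$ of the first. As in \cite{Fa2022}, the indicator function $\Delta_I$ of a set $I\subseteq X$ has the value $K$ on $I$ and the value $\emptyset$ elsewhere.

\begin{example}
Let $X=Z=\R$, $K=\R_+$, $f=\Delta_{(-\infty,0)}$, and let $\gph g$ be the closed unit disc. Both functions are $K$-e-convex, and $0$ is interior to the domain of $f\ic g$. We have $(f\ic g)(0)=(-1,+\infty)$. The only unit normal to $\epi_K(f\ic g)$ at the point $(0,-1)$ is attained at $(-1,-1)$, so $(f\ic g)^{cc'}(0)=[-1,+\infty)$.
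\end{example}

A \emph{modulus} is a concave increasing homeomorphism $\theta$ of $[0,+\infty)$ with $\theta(1)=1$. It satisfies $\delta\leq\theta(\delta)$ for $\delta\leq1$, and $\theta(t\delta)\leq t\theta(\delta)$ for $t\geq1$.

\begin{definition}
A nonempty compact convex set $D$ is \emph{$\theta$-rotund} if there is a constant $L$ such that $\diam C_D(u,\delta^2)\leq L\theta(\delta)$ for all $u\in\Sph$ and $\delta>0$.
\end{definition}

Points and Euclidean balls are $\theta$-rotund for every modulus, including $\theta(\delta)=\delta$. The unit ball of a norm that is uniformly convex of power type $q\geq2$ is $\theta$-rotund for $\theta(\delta)=\delta^{2/q}$.

We denote by $\HH^s$ the $s$-dimensional Hausdorff outer measure. For an integer $d\geq2$, we denote by $\HH^d_\theta$ the Hausdorff outer measure in which a covering set of diameter $\delta$ is counted with the weight, or \emph{gauge}, $\delta^d/\theta(\delta)$; see \cite[Chapter 4]{M1995}. A Lipschitz map increases $\HH^d_\theta$ by at most a constant factor. Since e-convex sets need not be Borel, a set of \emph{$\sigma$-finite} measure means a countable union of sets of finite outer measure. The sign $\lesssim$ stands for an inequality up to a factor independent of the small parameters $\delta$ and $\varepsilon$.

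\section{Bounding the gap}
\label{sec3}
The statements about sets in this section do not involve $K$, and they hold in $\R^N$ for every $N\geq2$ unless a restriction is given. We start by locating the gap.

\begin{definition}
Let $A\subseteq\R^N$ be a nonempty e-convex set. We call $(a,u)\in\R^N\times\Sph$ a \emph{critical pair} of $A$ if $a\in F_{\cl A}(u)\setminus A$ and $u$ is attained on $A$.
\end{definition}

\begin{lemma}\label{lem:locate}
Let $A,B\subseteq\R^N$ be nonempty e-convex sets with $B$ bounded, let $M=\cl A+\cl B$, and let $p\in G(A,B)$. Then there are $u\in\Sph$, $a\in F_{\cl A}(u)$ and $b\in F_{\cl B}(u)$ such that $p=a+b$ and
\begin{enumerate}[label=(\roman*)]
\item $(a,u)$ is a critical pair of $A$, or $(b,u)$ is a critical pair of $B$;
\item $p$ lies in the relative boundary of $F_M(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $B$ is bounded, $M=\cl(A+B)$. Hence $p\in M$, and $p\notin\inte M$ because $\inte M\subseteq A+B$. Take $u\in\Sph$ with $p\in F_M(u)=F_{\cl A}(u)+F_{\cl B}(u)$, and write $p=a+b$ accordingly. By \eqref{hull}, $u$ is attained at some $p'\in A+B$, so it is attained on both $A$ and $B$. As $a\notin A$ or $b\notin B$, we get (i).

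If $y'\in A$, $y\in\cl A$ and $0\leq t<1$, then $(1-t)y'+ty$ belongs to every open half-space containing $A$, and hence to $A$. The set $B$ has the same property, and therefore so does $A+B$. If $p$ were relatively interior to $F_M(u)$, we could write $p=(1-t)p'+ty$ with $y\in M$ and $0\leq t<1$. This would give $p\in A+B$, so (ii) holds.
\end{proof}

The next lemma is the main estimate. It counts the points that are almost extreme in their own cap, in a direction along which their face is wide. We put $\kappa=2(N+1)$.

\begin{lemma}\label{lem:cover}
Let $Q\subseteq\R^N$ be a nonempty compact convex set and let $\gamma>0$. For $\varepsilon>0$ and $0<\delta<1$, let $P(\varepsilon,\delta)$ be the set of points $p$ for which there are $u,w\in\Sph$ and $v\in\R^N$ such that
\begin{equation}\label{defP}
p,\,p+v\in F_Q(u),\qquad\ip vw\leq-\gamma,\qquad
\ip{y-p}w\leq\varepsilon\ \text{ for all }y\in C_Q(u,\kappa^2\delta^2).
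\end{equation}
Then $P(\varepsilon,\delta)$ can be covered by $\lesssim(\varepsilon+\delta)\delta^{1-N}$ balls of radius $3\delta$. The implied constant depends only on $N$, $Q$ and $\gamma$.
\end{lemma}
\begin{proof}
For each $p\in P(\varepsilon,\delta)$ fix $u_p,v_p,w_p$ as in \eqref{defP}. The vectors $v_p$ lie in $Q-Q$, which can be split into finitely many parts of diameter at most $\gamma/2$. Treating these parts separately, we may assume that
\begin{equation}\label{coherent}
\ip{v_q}{w_p}\leq-\gamma/2\quad\text{for all }p,q.
\end{equation}
It suffices to bound the cardinality of a finite set $S$ of such points whose mutual distances exceed $3\delta$.

\emph{Step 1: grouping the caps.} Let $\widehat Q=Q+\Ball$. For $p\in S$ and $t>0$ put
\[
d_p(y)=\sigma_Q(u_p)+1-\ip y{u_p},\qquad C_p(t)=\{y\in\widehat Q:d_p(y)\leq t\delta^2\}.
\]
The affine function $d_p$ is nonnegative on $\widehat Q$. Let $o_p$ be the centroid of $C_p(1)$, and let $C_p'=\frac12(o_p+C_p(1))$. By Minkowski's property of the centroid, $o_p-\frac1N(y-o_p)\in C_p(1)$ for all $y\in C_p(1)$. Therefore every affine function $d$ that is nonnegative on $C_p(1)$ satisfies
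\[
\max_{C_p(1)}d\leq(N+1)\,d(o_p)\leq\kappa\min_{C_p'}d .
\]
If $C_p'\cap C_q'\neq\emptyset$, this yields $C_p(1)\subseteq C_q(\kappa)$ and $C_q(1)\subseteq C_p(\kappa)$. Moreover, the homothety $T$ with centre $q+u_q$ and ratio $1/\kappa$ maps $C_q(\kappa)$ into $C_q(1)$, and $d_p(y)\leq\kappa\, d_p(Ty)$ because $d_p(q+u_q)\geq0$. Hence $\vol C_q(\kappa)\leq(2\kappa)^N\vol C_q'$, and
\begin{equation}\label{engulf}
C_p(1)\subseteq C_q(\kappa)\subseteq C_p(\kappa^2)\quad\text{whenever }C_p'\cap C_q'\neq\emptyset .
\end{equation}

Choose a maximal $J\subseteq S$ such that the sets $C_q'$, $q\in J$, are pairwise disjoint. Partition $S$ into sets $S_q$, $q\in J$, with $C_p'\cap C_q'\neq\emptyset$ for $p\in S_q$. All the sets $C_q'$ lie in the shell $\{y:1-\delta^2\leq\dist(y,Q)\leq1\}$, whose volume is $\lesssim\delta^2$ by Steiner's formula. Thus
\begin{equation}\label{economic}
\sum_{q\in J}\vol C_q(\kappa)\lesssim\delta^2 .
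\end{equation}

\emph{Step 2: small disjoint caps.} For $p\in S$ let $L_p=p+C_\Ball(u_p,\delta^2)\subseteq C_p(1)$. This set has volume $\gtrsim\delta^{N+1}$ and lies within distance $\sqrt2\,\delta$ of $p+u_p$. By \eqref{mono}, the sets $L_p$ are pairwise disjoint. Put $W_q=\bigcup_{p\in S_q}L_p$, which is contained in $C_q(\kappa)$.

\emph{Step 3: $W_q$ fills a small part of $C_q(\kappa)$.} Take two points $p_i+y_i$ of $W_q$, with $p_i\in S_q$ and $y_i\in C_\Ball(u_{p_i},\delta^2)$ for $i=1,2$, and suppose that
\[
p_2+y_2=p_1+y_1+tv_q,\qquad t\geq0 .
\]
Both terms in
\[
d_q(p_i+y_i)=\bigl(\sigma_Q(u_q)-\ip{p_i}{u_q}\bigr)+\bigl(1-\ip{y_i}{u_q}\bigr)
\]
are nonnegative, and their sum is at most $\kappa\delta^2$. Hence $|y_i-u_q|\leq\sqrt{2\kappa}\,\delta$. By \eqref{engulf} we also have $d_{p_2}(p_1+y_1)\leq\kappa^2\delta^2$, and the same decomposition of $d_{p_2}$ gives $p_1\in C_Q(u_{p_2},\kappa^2\delta^2)$. Now \eqref{defP} and \eqref{coherent} imply
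\[
\varepsilon\geq\ip{p_1-p_2}{w_{p_2}}=\ip{y_2-y_1-tv_q}{w_{p_2}}\geq\frac{t\gamma}2-2\sqrt{2\kappa}\,\delta .
\]
So every line parallel to $v_q$ meets $W_q$ in a set of diameter $\lesssim(\varepsilon+\delta)|v_q|$.

Let $\omega_q$ be the $(N-1)$-dimensional volume of the orthogonal projection of $C_q(\kappa)$ onto $v_q^\perp$. Since $C_q(\kappa)$ contains the segment $q+u_q+[0,v_q]$,
\[
|v_q|\,\omega_q\leq\vol\bigl(C_q(\kappa)+[0,v_q]\bigr)\leq2^N\vol C_q(\kappa).
\]
Fubini's theorem gives $\vol W_q\lesssim(\varepsilon+\delta)\vol C_q(\kappa)$. Summing over $q\in J$ and using Step 2 and \eqref{economic}, we obtain $|S|\,\delta^{N+1}\lesssim(\varepsilon+\delta)\delta^2$.
\end{proof}

In view of Lemma \ref{lem:locate}(ii), the following result is a consequence of Larman's theorem \cite{L1971} that the relative boundaries of the proper faces of a convex body form a set of surface measure zero. We include the short proof that Lemma \ref{lem:cover} provides.

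\begin{theorem}\label{th:null}
If $A,B\subseteq\R^N$ are nonempty e-convex sets and $B$ is bounded, then $\HH^{N-1}(G(A,B))=0$. In particular, under \eqref{A}, the sets $\Gap(f\ic g)$ and $\Gap(g)$ are $\HH^{N-1}$-null.
\end{theorem}
\begin{proof}
Let $M=\cl A+\cl B$ and $p\in G(A,B)$. By Lemma \ref{lem:locate}(ii), there are $u,w\in\Sph$, a vector $v$ and a positive integer $j$ such that
\[
p,\,p+v\in F_M(u)\cap j\Ball,\qquad\ip vw\leq-1/j,\qquad\ip{y-p}w\leq0\ \text{ for all }y\in F_M(u).
\]
Let $\Gamma_j$ be the set of all points $p$ admitting such data for a given $j$, and suppose that it is nonempty. We apply Lemma \ref{lem:cover} with $Q=M\cap j\Ball$ and $\gamma=1/j$. Fix $\varepsilon>0$. The sets $P(\varepsilon,\delta)$ increase as $\delta$ decreases. Their union contains $\Gamma_j$, because the compact caps $C_Q(u,h)$ decrease to $F_M(u)\cap j\Ball$ as $h\to0$.

Covering $P(\varepsilon,\delta)\subseteq P(\varepsilon,\delta')$ by balls of radius $3\delta'$ and letting $\delta'\to0$, we get $\HH^{N-1}(P(\varepsilon,\delta))\lesssim\varepsilon$. The outer measure $\HH^{N-1}$ is Borel regular, so it is continuous along increasing sequences of arbitrary sets. Hence $\HH^{N-1}(\Gamma_j)\lesssim\varepsilon$ for every $\varepsilon>0$. The statement for functions follows from \eqref{reduce}.
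\end{proof}

For the finer bounds we use Lemma \ref{lem:locate}(i). Given a nonempty e-convex set $A$ and a positive integer $j$, let $A_j=\cl A\cap j\Ball$. Let $\Sigma_j(A)$ be the set of critical pairs $(a,u)$ of $A$ for which there are $a'\in F_{\cl A}(u)$ and $w\in\Sph$ with
\begin{equation}\label{sigma}
a,a'\in A_j,\qquad\ip{a'-a}w\leq-1/j,\qquad\ip{y-a}w\leq0\ \text{ for all }y\in\cl A .
\end{equation}
Every critical pair belongs to some $\Sigma_j(A)$. Indeed, we can take $a'\in A$ at which $u$ is attained and, as $a\notin A$ and $A$ is e-convex, a unit vector $w$ with $\ip{y-a}w<0$ for all $y\in A$. Even convexity thus makes $w$ normal to the whole of $A$, and not only to one of its faces. For a nonempty compact convex set $D$ we put
\[
E_j(A,D)=\{a+b:(a,u)\in\Sigma_j(A),\ b\in F_D(u)\}.
\]

\begin{lemma}\label{lem:rotund}
If $D$ is $\theta$-rotund then, for $0<\delta<1$, the set $E_j(A,D)$ can be covered by $\lesssim\theta(\delta)\delta^{1-N}$ balls of radius $3\delta$.
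\end{lemma}
\begin{proof}
We may suppose that $\Sigma_j(A)\neq\emptyset$. Let $Q=A_j+D$, $\gamma=1/j$ and $\varepsilon=L\theta(\kappa\delta)$, where $L$ is the rotundity constant of $D$. Take $p=a+b\in E_j(A,D)$, with $u,a',w$ as in \eqref{sigma}, and put $v=a'-a$. Then $p,p+v\in F_Q(u)$ and $\ip vw\leq-\gamma$. Any $y\in C_Q(u,\kappa^2\delta^2)$ can be written as $y=a''+b''$ with $a''\in A_j$ and $b''\in C_D(u,\kappa^2\delta^2)$, so
\[
\ip{y-p}w=\ip{a''-a}w+\ip{b''-b}w\leq|b''-b|\leq\varepsilon .
\]
Thus $E_j(A,D)\subseteq P(\varepsilon,\delta)$. Since $\varepsilon+\delta\leq(L\kappa+1)\theta(\delta)$, Lemma \ref{lem:cover} gives the result.
\end{proof}

\begin{theorem}\label{th:gauge}
Let $N\geq3$ and let $\theta$ be a modulus. If $A,B\subseteq\R^N$ are nonempty e-convex sets and $\cl B$ is $\theta$-rotund, then $G(A,B)$ has $\sigma$-finite $\HH^{N-1}_\theta$ measure. In particular, so does $\Gap(f\ic g)$ whenever \eqref{A} holds and $\cl(\gph g)$ is $\theta$-rotund.
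\end{theorem}
\begin{proof}
All the faces $F_{\cl B}(u)$ are singletons, so $B$ has no critical pairs. By Lemma \ref{lem:locate}(i), $G(A,B)\subseteq\bigcup_jE_j(A,\cl B)$. A ball of radius $3\delta$ has weight at most $6^{N-1}\delta^{N-1}/\theta(\delta)$. Hence each set $E_j(A,\cl B)$ has finite $\HH^{N-1}_\theta$ measure, by Lemma \ref{lem:rotund}.
\end{proof}

In general position, every bounded e-convex set satisfies the same bound as a Euclidean ball.

\begin{theorem}\label{th:generic}
Let $A,B\subseteq\R^N$ be nonempty e-convex sets with $B$ bounded. For Haar-almost every $R\in O(N)$, the set $G(A,RB)$ has $\sigma$-finite $\HH^{N-2}$ measure. In particular, under \eqref{A}, so does $\Gap(f\ic g_R)$ for almost every $R$, where $\gph g_R=R(\gph g)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:locate}(i),
\[
G(A,RB)\subseteq\bigcup_jE_j(A,R\cl B)\ \cup\ \bigcup_{i,j}R\,E_j(B,R^{-1}A_i),
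\]
where empty sets $A_i$ are omitted. Haar measure is invariant under inversion. So it is enough to fix $j$, a nonempty e-convex set $A$ and a nonempty compact convex set $D$, and to prove that $\HH^{N-2}(E_j(A,RD))<+\infty$ for almost every $R$.

Let $\pi$ be the metric projection onto $D$, and recall that both $\pi$ and $\mathrm{id}-\pi$ are nonexpansive. Let $\mu$ be the image of Lebesgue measure on $(D+3\Ball)\setminus D$ under the map $\xi(y)=(y-\pi y)/|y-\pi y|$. It is a finite Borel measure on $\Sph$. Write $U(u,r)=\{u'\in\Sph:|u'-u|\leq r\}$, and let $0<\delta<1$.

For $u'\in U(u,6\delta)$ and $b\in F_D(u')$, the tube $b+[1,2]u'+\delta\Ball$ lies in $(D+3\Ball)\setminus D$ and has volume $\gtrsim\delta^{N-1}$. Its points $y$ satisfy $|\pi y-b|\leq\delta$ and $|\xi(y)-u'|\leq2\delta$. In particular, two tubes are disjoint if their points $b$ are more than $2\delta$ apart. Therefore the union of the faces $F_D(u')$, $u'\in U(u,6\delta)$, can be covered by $\lesssim\delta^{1-N}\mu(U(u,8\delta))$ balls of radius $2\delta$, with a constant depending only on $N$.

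Next we apply Lemma \ref{lem:rotund} to the ball $\Ball$, with $\theta(\delta)=\delta$. Together with \eqref{mono}, it shows that $\Sigma_j(A)$ splits into $\lesssim\delta^{2-N}$ nonempty parts, in each of which $a$ and $u$ vary by at most $6\delta$. Choose a pair $(a_l,u_l)$ in each part. It follows that, uniformly in $R$, the set $E_j(A,RD)$ is covered by $\lesssim\delta^{2-N}\Phi_\delta(R)$ balls of radius $8\delta$, where
\[
\Phi_\delta(R)=\delta^{-1}\sum_l\mu\bigl(U(R^{-1}u_l,8\delta)\bigr).
\]
Each term of the sum has Haar average $\lesssim\delta^{N-1}$, by Fubini's theorem, so $\int\Phi_\delta(R)\,dR\lesssim1$. By Fatou's lemma, $\liminf_{i\to\infty}\Phi_{1/i}(R)<+\infty$ for almost every $R$. For such $R$ we have $\HH^{N-2}(E_j(A,RD))<+\infty$.
\end{proof}

We close the section with the effect of the ordering cone in low dimensions.

\begin{theorem}\label{th:low}
Let $g:X\to\mathcal P(Z)$ be e-convex with a nonempty bounded graph. If $N=2$, then $\Gap(g)=\emptyset$, that is, $g$ is $K$-e-convex. If $N=3$, then $\Gap(g)$ has $\sigma$-finite $\HH^1$ measure.
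\end{theorem}
\begin{proof}
Let $B=\gph g$, $M=K+\cl B$ and $p\in G(K,B)$. Take $u$ and a decomposition $p=k+b$ as in Lemma \ref{lem:locate}. Since $K$ is closed, $(b,u)$ is a critical pair of $B$. If $k\neq0$, then $F_M(u)$ contains the half-line $b+\R_+k$, which has $p$ in its relative interior. In that case Lemma \ref{lem:locate}(ii) forces $\dim F_M(u)\geq2$.

Let $N=3$. The points with $k=0$ lie in the sets $E_j(B,\{0\})$, which have finite $\HH^1$ measure by Lemma \ref{lem:rotund} with $\theta(\delta)=\delta$. The other points lie in the relative boundaries of the two-dimensional faces $F_M(u)$. There are only countably many such faces, since either $M$ is the only one or their relative interiors are disjoint open subsets of the boundary of $M$. The relative boundary of each has $\sigma$-finite length.

Let $N=2$, so that $k=0$, $p=b$ and $K=\R_+k_0$ for some $k_0\neq0$. Choose $w$ with $\ip{y-p}w<0$ for all $y\in B$. The vectors $w+tu$, $t\geq0$, have the same property. As $p\in\eco(B+K)$, they must all satisfy $\ip{k_0}{w+tu}>0$. Since $\ip{k_0}u\leq0$, we get $\ip{k_0}u=0<\ip{k_0}w$. A point of $B$ at which $u$ is attained is therefore of the form $p+sk_0$, and $s<0$ by the choice of $w$. This gives $p\in B+K$, a contradiction.
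\end{proof}

\section{Constructing functions with a large gap}
\label{sec4}
We fix a modulus $\theta$. The first ingredient is a function whose graph is as large as this modulus of continuity allows. Functions of this kind are classical (see \cite{BU1937} for the H\"older case). We use a variant of a coordinate function of Peano's curve.

\begin{lemma}\label{lem:zigzag}
There is a bounded function $\zeta:\R\to\R$ such that $|\zeta(s)-\zeta(t)|\leq\theta(|s-t|)$ for all $s,t$, and
\[
\HH^{d+1}_\theta\bigl(\{(y,\zeta(y_1)):y\in V\}\bigr)>0
\]
for every $d\geq1$ and every nonempty open set $V\subseteq\R^d$.
\end{lemma}
\begin{proof}
For $j\geq0$, let $H_j$ be the largest integer power of $3$ not exceeding $\theta(3^{-j})$. Then $H_0=1$, $H_j\to0$, and $H_{j+1}\in\{H_j,H_j/3\}$ because $\theta(\delta)/3\leq\theta(\delta/3)\leq\theta(\delta)$. By a \emph{$j$-interval} we mean an interval $[i3^{-j},(i+1)3^{-j}]$ with $i\in\mathbb Z$.

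We construct continuous functions $\zeta_j$ that map each $j$-interval affinely onto an interval of length $H_j$. Let $\zeta_0(s)=\dist(s,2\mathbb Z)$. If $H_{j+1}=H_j/3$, let $\zeta_{j+1}=\zeta_j$. Otherwise, on each $j$-interval $T$, let $\zeta_{j+1}$ have the same end values as $\zeta_j$ and run through $\zeta_j(T)$ forwards, backwards and forwards again, affinely on each third of $T$.

Neither step changes the image of a $j$-interval $T$, or the image of Lebesgue measure on $T$. The later steps do not change them either, since they preserve these data on the subintervals of $T$. So $\zeta_j$ converges uniformly to a function $\bar\zeta$ with values in $[0,1]$. On each $j$-interval, $\bar\zeta$ has oscillation at most $H_j$, and it sends Lebesgue measure to a measure with density at most $3^{-j}/H_j$.

Let $3^{-j-1}<\delta\leq3^{-j}$, so that $\theta(\delta)/3\leq H_j\leq3\theta(\delta)$. An interval $T_1$ of length $\delta$ is covered by two adjacent $j$-intervals. Hence $\bar\zeta$ oscillates by at most $6\theta(\delta)$ on $T_1$, a bound that is trivial for $\delta>1$. Moreover, if $T_2$ is another interval of length $\delta$, the set $T_1\cap\bar\zeta^{-1}(T_2)$ has measure at most $2\delta\,3^{-j}/H_j\leq18\delta^2/\theta(\delta)$.

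Consequently, if $Y\subseteq\R^{d+1}$ has diameter $\delta\in(0,1]$, the set of $y\in\R^d$ with $(y,\bar\zeta(y_1))\in Y$ has outer Lebesgue measure at most $18\delta^{d+1}/\theta(\delta)$. Summing over a cover, we see that $\{(y,\bar\zeta(y_1)):y\in V\}$ has $\HH^{d+1}_\theta$ measure at least $\vol(V)/18$. Invertible linear maps preserve the positivity of this measure, so $\zeta=\bar\zeta/6$ has all the required properties.
\end{proof}

Next we make the graph of $\zeta$ the shadow boundary of a $\theta$-rotund body. A convex body is called \emph{smooth} if it has only one unit normal at each boundary point.

\begin{lemma}\label{lem:body}
Let $e$ be a unit vector in a Euclidean space of dimension at least $3$, and fix orthonormal coordinates $y_1,y_2,\dots$ on $e^\perp$. There is a smooth $\theta$-rotund convex body $B$ such that, for every unit vector $u\perp e$,
\[
F_B(u)=\{b(u)\},\qquad\text{where }\ b(u)=2u+\zeta(u_1)e .
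\]
\end{lemma}
\begin{proof}
The function $\rho(t)=\theta^{-1}(|t|)$ is even and convex, and it vanishes only at $0$. We claim that
\begin{equation}\label{midpoint}
\frac{\rho(s)^2+\rho(t)^2}2-\rho\Bigl(\frac{s+t}2\Bigr)^2\geq\frac14\,\rho\Bigl(\frac{s-t}2\Bigr)^2 .
\end{equation}
By symmetry we may assume that $s\geq|t|$. If $t\geq0$, the convexity of $\rho$ bounds the left-hand side from below by $\frac14(\rho(s)-\rho(t))^2\geq\frac14\rho(s-t)^2$. If $t<0$, then $\rho(\frac{s+t}2)\leq\frac12\rho(s)$, so the left-hand side is at least $\frac14\rho(s)^2$, and $s\geq\frac{s-t}2$. This proves \eqref{midpoint}.

For $y\in e^\perp$ and $t\in\R$ define
\[
\psi(y+te)=2|y|^2+\sup_{\tilde y\in e^\perp}\bigl\{\rho(t-\zeta(\tilde y_1))^2-|y-\tilde y|^2\bigr\}.
\]
This is finite because $\zeta$ is bounded. It is a supremum of functions of the form $|y|^2+\rho(t-\zeta(\tilde y_1))^2$ plus an affine term. Hence $\psi$ is convex and, by \eqref{midpoint}, for $p=y+te$ and $p'=y'+t'e$,
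\begin{equation}\label{unif}
\frac{\psi(p)+\psi(p')}2-\psi\Bigl(\frac{p+p'}2\Bigr)\geq\frac14|y-y'|^2+\frac14\,\rho\Bigl(\frac{t-t'}2\Bigr)^2 .
\end{equation}
The choice $\tilde y=y$ and the inequality $\rho(\zeta(y_1)-\zeta(\tilde y_1))\leq|y-\tilde y|$ give
\[
\psi(y+te)\geq2|y|^2+\rho(t-\zeta(y_1))^2,\qquad\psi(y+\zeta(y_1)e)=2|y|^2 .
\]
Therefore $B_0=\{\psi\leq2\}$ is a convex body, and $F_{B_0}(u)=\{u+\zeta(u_1)e\}$ for every unit vector $u\perp e$.

Let $L\geq1$ be a Lipschitz constant of $\psi$ on $B_0$. If $p$ and $p'$ lie in a cap of $B_0$ of depth $\delta^2$, in any direction, their midpoint is within distance $\delta^2$ of the boundary of $B_0$, where $\psi=2$. So the left-hand side of \eqref{unif} is at most $L\delta^2$, which gives
\[
|y-y'|\leq2\sqrt L\,\delta,\qquad|t-t'|\leq2\theta(2\sqrt L\,\delta)\leq4\sqrt L\,\theta(\delta).
\]
These bounds for $\delta\leq1$, and the boundedness of $B_0$ for $\delta>1$, show that $B_0$ is $\theta$-rotund.

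Finally, let $B=B_0+\Ball$. This body is smooth and has the stated faces. It is $\theta$-rotund, since each of its caps is contained in the sum of the corresponding caps of $B_0$ and $\Ball$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $N\geq3$, let $\theta$ be a modulus, and let $I=\{-te:t>0\}$ for a unit vector $e\in X$. There is a function $g:X\to\mathcal P(Z)$ whose graph is a smooth $\theta$-rotund convex body and such that
\[
\HH^{N-1}_\theta\bigl(\Gap_0(\Delta_I\ic g)\bigr)>0 .
\]
Both $\Delta_I$ and $g$ are $K$-e-convex, and \eqref{A} holds. The measure remains positive if only points $(x,z)$ with $x\in\inte\dom(\Delta_I\ic g)$ are counted.
\end{theorem}
\begin{proof}
Let $\gph g$ be the body $B\subseteq\R^N$ of Lemma \ref{lem:body}. The set $\epi_Kg=B+K$ is closed and convex. The set $\epi_K\Delta_I=I+K$ is the intersection of the closed convex set $\R e+K$ with an open half-space. So both functions are $K$-e-convex, and \eqref{A} holds.

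Let $E=I+K+B=\epi_K(\Delta_I\ic g)$, and let
\[
U=\{u\in\Sph\cap e^\perp:u_Z\in\inte K^*\},
\]
which is a nonempty relatively open subset of the sphere $\Sph\cap e^\perp$. For $u\in U$ we have $\sigma_E(u)=\ip{b(u)}u$, and $u$ is attained on $E$ exactly at the points of $b(u)+I$. Since $B\subseteq\cl E$ and $B$ is smooth, $u$ is the only unit normal to $E$ at $b(u)$. By \eqref{hull}, $b(u)\in\eco E$.

Write $b(u)=(x,z)$. No point of $b(u)+I$ has first component $x$, so $\ip{z'-z}{u_Z}<0$ whenever $(x,z')\in E$. Thus $z\notin\eco((\Delta_I\ic g)_K(x))$, and $b(u)\in\Gap_0(\Delta_I\ic g)$ by Proposition \ref{prop:bicon}. Moreover, $x$ is interior to the domain, since otherwise $E$ would have a unit normal at $b(u)$ lying in $X$.

The map $b(u)\mapsto(u_1,\dots,u_{N-2},\zeta(u_1))$ is the restriction of a linear map. As $u$ runs through $U$, the vectors $(u_1,\dots,u_{N-2})$ cover a nonempty open subset of $\R^{N-2}$. By Lemma \ref{lem:zigzag}, $\HH^{N-1}_\theta(\{b(u):u\in U\})>0$.
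\end{proof}

With one more dimension, the ordering cone alone produces a gap of the same size.

\begin{theorem}\label{th:cone}
Let $N\geq4$ and let $\theta$ be a modulus. There is an e-convex function $g:X\to\mathcal P(Z)$, whose graph is the intersection of a compact convex set with one open half-space, such that
\[
\HH^{N-1}_\theta\bigl(\Gap_0(g)\bigr)>0 .
\]
For $N=3$ there is a function with a graph of this form such that $\Gap_0(g)$ contains a half-line.
\end{theorem}
\begin{proof}
Choose unit vectors $e\in X$ and $\nu\in-\inte K^*$. The hyperplane $W=\nu^\perp$ of $\R^N$ contains $X$, and $K_0=\{k\in K:\ip k\nu=1\}$ is a compact convex set generating $K$. If $N\geq4$, let $B\subseteq W$ be the body given by Lemma \ref{lem:body} in the space $W$. If $N=3$, let $B$ be the disc of radius $2$ about the origin in $W$, and put $b(u)=2u$. Define $g$ by
\[
\gph g=\{b+t(k-e):b\in B,\ k\in K_0,\ 0<t\leq1\}.
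\]
This is the intersection of the compact convex set $B+\conv(\{0\}\cup(K_0-e))$ with the half-space $\{y:\ip y\nu>0\}$. Its $K$-epigraph is
\[
E=\{b-te+sk:b\in B,\ k\in K_0,\ 0<t\leq\min\{1,s\}\},
\]
and so $B+K\subseteq\cl E$.

For each unit vector $u\in W\cap e^\perp$, choose $k(u)\in F_{K_0}(u)$ and put
\[
\tilde u=u-\sigma_{K_0}(u)\nu,\qquad p(u,s)=b(u)+s\,k(u)\quad(s>0).
\]
We show that $p(u,s)\in\Gap_0(g)$. For $b\in B$, $k\in K_0$ and $t,s'\in\R$,
\[
\ip{b-te+s'k}{\tilde u}=\ip bu+s'\bigl(\ip ku-\sigma_{K_0}(u)\bigr).
\]
Hence $\tilde u$ is normal to $E$ at $p(u,s)$. It is attained on $E$, and only at points of $b(u)-te+K$ with $t>0$.

Let $w$ be any normal to $E$ at $p(u,s)$. Since $B+sk(u)\subseteq\cl E$ and $B$ is smooth in $W$, the component of $w$ in $W$ is $\alpha u$ for some $\alpha\geq0$. Since $b(u)+\R_+k(u)\subseteq\cl E$, we also have $\ip{k(u)}w=0$. Thus $w=\alpha\tilde u$, and $p(u,s)\in\eco E$ by \eqref{hull}.

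Write $p(u,s)=(x,z)$. None of the points of $E$ at which $\tilde u$ is attained has first component $x$. So $\ip{z'-z}{\tilde u_Z}<0$ for all $z'\in g_K(x)$, and $z\notin\eco(g_K(x))$. This proves that $p(u,s)\in\Gap_0(g)$, which settles the case $N=3$.

Now let $N\geq4$, $p=p(u,s)$, $p'=p(u',s')$ and $r=\max_{k\in K_0}|k|$. We have $s=\ip p\nu$ and $\zeta(u_1)=\ip pe$. Furthermore,
\begin{align*}
\ip{p-p'}{u-u'}&=2|u-u'|^2+s\ip{k(u)-k(u')}{u-u'}+(s-s')\ip{k(u')}{u-u'}\\
&\geq2|u-u'|^2-r\,|p-p'|\,|u-u'|,
\end{align*}
so $2|u-u'|\leq(1+r)|p-p'|$. Consequently the map
\[
p(u,s)\longmapsto(u_1,\dots,u_{N-3},s,\zeta(u_1))
\]
is well defined and Lipschitz. The vectors $(u_1,\dots,u_{N-3},s)$ cover a nonempty open subset of $\R^{N-2}$, and Lemma \ref{lem:zigzag} completes the proof.
\end{proof}

\begin{corollary}\label{cor:dim}
For every closed pointed convex cone $K\neq\{0\}$ the following statements hold, both for the gap and for the reduced gap.
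\begin{enumerate}[label=(\roman*)]
\item Let $N\geq3$. Under \eqref{A}, the largest possible Hausdorff dimension of the gap of $f\ic g$ is $N-1$. If $\cl(\gph g)$ is required to be $\delta^{2/q}$-rotund, where $q\geq2$, it is $N-1-2/q$.
\item For an e-convex function with a nonempty bounded graph, the largest possible Hausdorff dimension of the gap is $1$ if $N=3$, and $N-1$ if $N\geq4$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems \ref{th:null}, \ref{th:gauge} and \ref{th:low}. For the lower bounds, apply Theorems \ref{th:sharp} and \ref{th:cone} with $\theta(\delta)=\delta^{2/q}$, or with a modulus that is a constant multiple of $1/\log(1/\delta)$ near $0$.
\end{proof}

\begin{remark}
No better gauge is possible in Theorem \ref{th:null}. Let $\varphi$ be a gauge with $\varphi(\delta)/\delta^{N-1}\to+\infty$ as $\delta\to0$. Passing to a concave majorant, we find a modulus $\theta$ with $\delta^{N-1}/\varphi(\delta)\lesssim\theta(\delta)$ near $0$. The corresponding gaps in Theorem \ref{th:sharp} (for $N\geq3$) and Theorem \ref{th:cone} (for $N\geq4$) then have positive Hausdorff measure for the gauge $\varphi$. The exponent $N-2$ in Theorem \ref{th:generic} is also optimal, as the proof of Theorem \ref{th:sharp} shows when $B$ is replaced by $2\Ball$.
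\end{remark}

\begin{remark}
The $K$-even convexity of $f$ cannot be weakened to convexity of $\epi_Kf$ in Theorem \ref{th:gauge}. Let $f$ be the infimal convolution constructed in Theorem \ref{th:sharp}, and let $\gph g=\Ball$. Then $\epi_K(f\ic g)=I+K+(B+\Ball)$, and the same proof shows that $\Gap_0(f\ic g)$ contains the points $3u+\zeta(u_1)e$, $u\in U$. This set can have dimension $N-1$, whereas a $K$-e-convex $f$ gives at most $N-2$.
\end{remark}

We can now compare the addition $A\boxplus B=\eco(A+B)$ of $\mathcal R_K(Z)$ with the Minkowski sum.

\begin{corollary}\label{cor:boxplus}
Let $m\geq3$ and let $\theta$ be a modulus. If $A\in\mathcal R_K(Z)$ is nonempty and $B\subseteq Z$ is a $\theta$-rotund convex body, then
\[
\bigl(A\boxplus(B+K)\bigr)\setminus\bigl(A+(B+K)\bigr)
\]
has $\sigma$-finite $\HH^{m-1}_\theta$ measure. For suitable $A$ and $B$ this measure is positive.
\end{corollary}
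\begin{proof}
Since $A+K=A$, the set in question is $G(A,B)$, and Theorem \ref{th:gauge} applies in $\R^m$.

For the example, choose orthogonal unit vectors $u_0\in\inte K^*$ and $e\in Z$. Let $B\subseteq Z$ be given by Lemma \ref{lem:body}, let $I=\{-te:t>0\}$, and let $A=\eco(I+K)\in\mathcal R_K(Z)$. For small $\varepsilon>0$, the vector $u_0+\varepsilon e$ belongs to $K^*$ and is negative on $I+K$, so $0\notin A$.

Let $u\in\inte K^*$ be a unit vector orthogonal to $e$. As in the proof of Theorem \ref{th:sharp}, $b(u)\in\eco(I+K+B)\subseteq\eco(A+B)$. Since $\sigma_A(u)=0$, an equality $b(u)=a+b$ with $a\in A$ and $b\in B$ would force $b=b(u)$ and $a=0$. Hence all these points $b(u)$ lie in $G(A,B)$, and Lemma \ref{lem:zigzag} applies as before.
\end{proof}

Our last example shows that the boundedness of the graph cannot be dropped from Theorem \ref{th:null}, even if the graph is closed.

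\begin{example}
Let $X=\R$, $Z=\R^2$, $K=\R^2_+$, and
\[
g(x)=\{z\in\R^2:z_1\geq0,\ z_2\leq0,\ -z_1z_2\geq x^2\}.
\]
The graph of $g$ is a closed convex cone. We have $g_K(0)=\{z:z_1\geq0\}$, and $g_K(x)=\{z:z_1>0\}$ for $x\neq0$. The only unit normal to $\epi_Kg$ is $(0,-1,0)$, whose component in $Z$ lies in $K^*\setminus\{0\}$, and it is attained at the origin. By Proposition \ref{prop:bicon}, $g^{cc'}(x)=\{z:z_1\geq0\}$ for all $x$. Therefore
\[
\Gap_0(g)=\{(x,z):x\neq0,\ z_1=0\},
\]
which contains almost every point of the boundary of $\epi_Kg$.
\end{example}

\end{document}
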